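# The Sample Complexity of Runtime-Optimal Conformal Early Stopping in Mixed Integer Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction can calibrate a rule that interrupts a mixed-integer solver and still returns a near-optimal solution with probability $1-\alpha$. This guarantee leaves open whether a much faster rule would be equally reliable. We give a method that keeps the guarantee, at several tolerances at once, and also competes in expected runtime with any prescribed class of rules. It comes within a factor $1+\gamma$ of the best mixture of rules with error probability $(1-\gamma)\alpha$, without any bound or moment condition on solve times. The method needs about $D/(\alpha\gamma^2)$ solved instances, where $D$ is a fat-shattering dimension weighted linearly by its scale. A lower bound matches this for every class, up to logarithmic factors and a constant change of scale. In particular, a class with dimension of order $s^{-p}$ at scale $s$ needs $\tilde\Theta(\alpha^{-1}\gamma^{-\max\{2,p+1\}})$ instances.

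## 1 Introduction

In power systems, logistics and control, the same mixed-integer model is solved many times with changing data. Records of past solves then show how much computation a new instance is likely to need.

Branch-and-bound (Land and Doig, 1960) runs until it has certified its solution, which can take much longer than finding it. Clarke and Stellato (2026) proposed to interrupt the solver when a predicted optimality gap crosses a threshold. Their main result, Theorem 4.1, calibrates the threshold on $c$ solved instances so that the returned solution is $\epsilon$-optimal with probability at least $n/(c+1)$, for a chosen $n\le c$. It concerns one tolerance and one scalar parameter, and it does not compare the runtime with that of other rules. The calibrated threshold can be slower than an equally reliable rule by an arbitrary factor, even when the gap is predicted exactly (Section 3.3).

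One would like to learn the fastest reliable rule from a richer class. There are two obstacles. First, stopping an instant too early counts as a full error, so the error events can have infinite VC dimension even for smooth rules. Second, expected runtime can be dominated by instances too rare to appear in the data.

In this paper we determine how many solved instances this task requires, for every class of rules. Theorem 4.1 gives the same coverage from the same number of instances, extends it to several tolerances, and adds a multiplicative runtime guarantee. Theorem 5.4 gives a matching lower bound for each class. The main tool is a loss that charges more for stopping slightly too early than for stopping much too early. The surcharge pays for the overfitting at every time scale, and a short random delay cancels it in expectation.

## 2 Related works

### 2.1 Learning when to stop

Besides coverage, Clarke and Stellato (2026) prove that the expected runtime of their threshold is close to its empirical value when runtimes are bounded. Goel et al. (2017) give uniform convergence bounds for VC classes of stopping policies with a finite horizon.

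Two recent papers address optimality under an error constraint and are the closest to ours. Zhang et al. (2026) optimize monotone rules over finitely many checkpoints and score buckets by linear programming. They calibrate the result and compute a data-dependent bound on its distance from the class optimum. Wu and Rus (2026) constrain selective risk and coverage. For costs bounded by $B$, histories summarized by $M$ cells and feasibility margin $\eta$, they obtain excess cost of order $(B/\eta)\sqrt{M/c}$, which is tight for a worst-case design. They also show that no sample size suffices without structure.

Our results need neither bounded costs nor a finite or monotone description of the rules. In our setting they identify exactly which classes can be learned.

### 2.2 Conformal prediction

Our calibration step is split conformal prediction (Vovk et al., 2005). Optimizing over a class and then recalibrating on held-out data follows Bai et al. (2022). Gao et al. (2025) prove volume optimality of prediction sets relative to classes of bounded VC dimension. Ringel et al. (2024) control the error of early time series classification, and Angelopoulos (2026) controls non-monotone losses through algorithmic stability.

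### 2.3 Scale-sensitive learning theory

We use the fat-shattering dimension of Kearns and Schapire (1994) and a counting argument of Alon et al. (1997). Our symmetrization follows the margin bounds of Bartlett (1998), combined with chaining. Losses with a one-sided jump also arise in learning reserve prices (Mohri and Muñoz Medina, 2014), where Cesa-Bianchi et al. (2017) study nonparametric classes and chaining.

Our random delay is a discrete form of the equal-revenue distribution from auction theory. Our random time limit resembles randomized ski rental (Karlin et al., 1994). Giving up a small fraction of instances to handle heavy tails is standard in algorithm configuration (Kleinberg et al., 2017).

## 3 Parametric mixed integer optimization

This section describes the solver, the rules that may interrupt it, and the runtime benchmark.

### 3.1 Instances and solver behavior

A parameter $\theta\sim\mathbf Q$ specifies a mixed-integer minimization problem with optimal value $z^\star(\theta)\ne0$. Let $U_\theta(t)$ be the value of the best solution found by time $t$, a nonincreasing right-continuous function. The true gap is
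$$g_\theta(t)=\frac{U_\theta(t)-z^\star(\theta)}{|z^\star(\theta)|}.$$

Fix tolerances $\epsilon_1,\dots,\epsilon_J$ and put $\sigma_j(\theta)=\inf\{t\ge0\mid g_\theta(t)\le\epsilon_j\}$. Stopping at time $t$ meets tolerance $\epsilon_j$ exactly when $t\ge\sigma_j(\theta)$. Left alone, the solver terminates with a certificate at a finite time $\omega(\theta)\ge\max_j\sigma_j(\theta)$. The times $\sigma_j$ are hidden during a run and known once the instance has been solved.

### 3.2 Termination rules

During a run we observe a signal $X_\theta=(X_\theta(t))_{t\ge0}$, such as features of the instance or the output of a pretrained predictor. Signals belong to a set $\mathcal S$. A *rule* is a map $\tau:\mathcal S\to[0,\infty]$ such that the signal up to time $t$ determines whether $\tau\le t$. We write $\tau(\theta)$ for $\tau(X_\theta)$.

Throughout, $\Pi$ is a fixed class of rules containing the rule $\tau\equiv\infty$. The joint law of $(X,\sigma_1,\dots,\sigma_J,\omega)$ is arbitrary. As usual in learning theory, suprema and selections over $\Pi$ are assumed measurable.

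### 3.3 Probabilistic termination criteria

For a possibly randomized stopping time $\rho$, define its runtime and error probabilities by
$$T(\rho)=\mathbf E[\rho(\theta)],\qquad F_j(\rho)=\mathbf P[\rho(\theta)<\sigma_j(\theta)].$$
When $\rho$ is learned, these are conditional on the outcome of training and calibration. A *mixture* draws one of finitely many stopping times, independently of the instance.

Given levels $\alpha=(\alpha_1,\dots,\alpha_J)\in(0,1)^J$, let $\mathrm{OPT}(\alpha)$ be the infimum of $T$ over mixtures of the stopping times
$$\min\{\tau,b,\omega\},\qquad\tau\in\Pi,\quad b\in[0,\infty],$$
subject to $F_j\le\alpha_j$ for all $j$. Thus the benchmark knows $\mathbf Q$, may randomize, and may impose a time limit $b$. It is finite, because a large enough time limit is feasible.

A calibrated threshold can be far from this benchmark. Take $J=1$ and $\epsilon_1<1$. Let $\omega=M>1$ with probability $\alpha/2$ and $\omega=1$ otherwise, and let the gap drop from one to zero at time $\omega$. A threshold on the exact gap either stops all instances at time zero or lets all of them finish. Coverage $1-\alpha$ forces the second choice with probability at least $1-\alpha$, and its runtime exceeds $\alpha M/2$. Yet $\mathrm{OPT}(\alpha/2)\le1$.

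## 4 Learning termination criteria

This section states the main theorem and constructs the method. We fit a mixture of rules on half of the data and calibrate an additional waiting time on the other half.

### 4.1 Conformal prediction with a runtime guarantee

The theorem uses two definitions. For $s\in(0,1]$, say that $\Pi$ *$s$-shatters* signals $X_1,\dots,X_n$ if there are $t>0$ and $t_1,\dots,t_n\in[t,2t]$ such that, for every $S\subseteq\{1,\dots,n\}$, some $\tau\in\Pi$ satisfies
$$\tau(X_i)\ge(1+s)t_i\quad(i\in S),\qquad\tau(X_i)\le t_i\quad(i\notin S).$$
Let $d(s)$ be the supremum of such $n$. This is a fat-shattering dimension of the logarithm of the stopping time, restricted to one doubling of time. Define the *weighted dimension*
$$D(\gamma)=1+\sup_{\gamma\le s\le1}s\,d(s).$$

**Theorem 4.1.** *There is a universal constant $C$ with the following property. Let $c\ge2$, $\gamma,\delta\in(0,1)$ and $\alpha\in(0,1)^J$. Put $\ell=\lceil\log_2c\rceil$ and $\alpha_{\min}=\min_j\alpha_j$. For every $\Pi$ and $\mathbf Q$, the method of Section 4.3 turns $c$ independent solved instances into a randomized stopping time $\hat\tau$ such that:*

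*(a) For a new independent instance $\theta\sim\mathbf Q$,*
$$\mathbf P[g_\theta(\hat\tau(\theta))\le\epsilon_j]\ge1-\alpha_j,\qquad j=1,\dots,J.$$

*(b) If*
$$c\ge\frac{C\ell^3\big(\ell^3D(\gamma/320)+\ln(J/\delta)\big)}{\alpha_{\min}\gamma^2},\tag{1}$$
*then with probability at least $1-\delta$ we have $F_j(\hat\tau)\le\alpha_j$ for all $j$, and*
$$T(\hat\tau)\le(1+\gamma)\,\mathrm{OPT}\big((1-\gamma)\alpha\big).\tag{2}$$

With $J=1$ and $\alpha=1-n/(c+1)$, part (a) is the guarantee of Clarke and Stellato. It holds for every sample size and every class.

The slack in the error level in (2) can be exchanged for an additive term. Letting the solver finish with probability $\gamma$ shows that $\mathrm{OPT}((1-\gamma)\alpha)\le(1-\gamma)\mathrm{OPT}(\alpha)+\gamma\mathbf E[\omega]$. Hence (2) implies
$$T(\hat\tau)\le\mathrm{OPT}(\alpha)+2\gamma\,\mathbf E[\omega].$$

### 4.2 Training the rule

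Let $m=\lfloor c/2\rfloor$. Choose the integer $R\ge5$ for which $h=2^{-R}$ lies in $(\gamma/64,\gamma/32]$, and set
$$s_q=2^{-q},\qquad w_q=\frac h{Rs_q},\qquad\zeta=\frac{h\alpha_{\min}}{3\ell}.$$
Note that $\sum_{q=0}^{R-1}w_q\le1/4$ and $\sum_{q=0}^{R-1}w_qs_q=h$. The *near-miss loss* for stopping at time $t$ is
$$\psi(t,\sigma)=\mathbf 1\{t<\sigma\}+\sum_{q=0}^{R-1}w_q\,\mathbf 1\{t<\sigma\le2^{s_q}t\}.$$

Let $\mathcal D=\{\theta_1,\dots,\theta_m\}$ be the training set, and let $\mathcal B$ consist of $0$ and all the times $\sigma_j(\theta_i)$ with $i\le m$. A *candidate* is a stopping time
$$\rho_{\tau,b,\nu}=\nu\max\big\{b/m,\ \min\{\tau,b,\omega\}\big\},\qquad\tau\in\Pi,\quad b\in\mathcal B,\quad\nu\in\{1,4^{s_0},\dots,4^{s_{R-1}}\}.$$
It adds a time limit, a minimum runtime and a delay factor to $\tau$, and it never exceeds $4b$.

Write $\hat{\mathbf E}$ for the average over $\mathcal D$. Put $\hat T(\rho)=\hat{\mathbf E}[\rho]$ and $\hat\Psi_j(\rho)=\hat{\mathbf E}[\psi(\rho,\sigma_j)]$. We train by solving the following problem over mixtures $\pi$ of candidates:
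$$\begin{array}{ll}\text{minimize}&\mathbf E_\pi\big[\hat T(\rho_{\tau,b,\nu})+\zeta b\big]\\ \text{subject to}&\mathbf E_\pi\big[\hat\Psi_j(\rho_{\tau,b,\nu})\big]\le(1-8h)\alpha_j,\quad j=1,\dots,J.\end{array}\tag{3}$$
The candidate with $\tau\equiv\infty$ and $b=\max\mathcal B$ is feasible. We accept any feasible mixture whose objective is within a factor $1+h$ of the infimum. If the infimum is zero, the weight on $b>0$ vanishes along a minimizing sequence, so the candidate with $b=0$ is feasible and optimal.

The next two lemmas show that the two penalties in (3) cost little. The first removes the near-miss surcharge, by a delay whose law depends on neither the rule nor the tolerance.

**Lemma 4.2.** *Let $V=2s_q$ with probability $2w_q$ for $q=0,\dots,R-1$, and $V=0$ otherwise. Then $\mathbf E[2^V]\le1+6h$, and for all $t,\sigma\ge0$,*
$$\mathbf E[\psi(2^Vt,\sigma)]\le(1+h)\,\mathbf 1\{t<\sigma\}.$$

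*Proof.* The first claim follows from $4^s-1\le3s$ on $[0,1]$. The second is immediate if $t=0$ or $t\ge\sigma$. Otherwise let $y=\log_2(\sigma/t)>0$, so that
$$\mathbf E[\psi(2^Vt,\sigma)]=1-\mathbf P[V\ge y]+\sum_{q=0}^{R-1}w_q\,\mathbf P[y-s_q\le V<y].$$
Let $W$ be the sum of the weights $w_q$ with $q<R$ and $2s_q\ge y$. Then $\mathbf P[V\ge y]=2W$, and these indices contribute at most $W$ to the sum. The other indices contribute at most $\frac14\mathbf P[y/2<V<y]$.

The interval $(y/2,y)$ contains at most one atom $2s_q$ of $V$. If $q\ge1$, then $2s_{q-1}>y$, and the atom has mass $2w_q=4w_{q-1}\le4W$. If $q=0$, its mass is at most $h$. The expectation is therefore at most $1-2W+W+W+h$. ∎

The second lemma pays for the penalty on the time limit with a small amount of error probability.

**Lemma 4.3.** *Let $Y\ge0$ have finite mean and let $z>0$. There is a random variable $B\ge0$, independent of $Y$, with*
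$$\mathbf E[\min\{Y,B\}]+z\,\mathbf E[B]=\mathbf E[Y],\qquad\mathbf P[B<Y]\le z\ln(1+1/z).$$

*Proof.* Let $G(t)=\mathbf P[Y>t]$, and define $B$ by $\mathbf P[B>t]=G(t)/(G(t)+z)$ for $t\ge0$. Integrating $(G(t)+z)\mathbf P[B>t]=G(t)$ gives the identity.

Let $G_-(t)=\mathbf P[Y\ge t]$. The variable $G_-(Y)$ is stochastically at least as large as a uniform variable on $[0,1]$. Therefore
$$\mathbf P[B<Y]\le\mathbf E\left[\frac z{G_-(Y)+z}\right]\le\int_0^1\frac z{u+z}\,du=z\ln(1+1/z).\qquad∎$$

### 4.3 Method overview

1. **Training.** Solve (3) on $\mathcal D$ to obtain a mixture $\hat\pi$.
2. **Calibration.** For $i=m+1,\dots,2m$, draw $\rho_i\sim\hat\pi$ independently and compute the scores
$$Z_{ij}=\max\{0,\ \sigma_j(\theta_i)-2^h\rho_i(\theta_i)\}.$$
Let $n_j=\lceil(1-\alpha_j)(m+1)\rceil$. Let $\kappa_j$ be the $n_j$-th smallest score for tolerance $j$, or $\infty$ if $n_j>m$. Set $\kappa=\max_j\kappa_j$.
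3. **Deployment.** Given a new instance, draw $\rho\sim\hat\pi$ and stop at $\hat\tau=\min\{2^h\rho+\kappa,\ \omega\}$.

*Proof of Theorem 4.1(a).* Fix $j$ and condition on $\mathcal D$. The $m$ calibration scores and the score of the new instance are independent and identically distributed. With random tie-breaking, the rank of the new score is uniform on $\{1,\dots,m+1\}$. So the new score is at most $\kappa_j$ with probability at least $n_j/(m+1)\ge1-\alpha_j$. On this event $2^h\rho+\kappa\ge\sigma_j$. Since also $\omega\ge\sigma_j$, we get $\hat\tau\ge\sigma_j$. ∎

## 5 Theoretical guarantees

This section proves two statements.

1. **Sufficiency** (Sections 5.1–5.3). The quantities in (3) control the true error and runtime of all candidates at once, which gives Theorem 4.1(b).
2. **Necessity** (Section 5.4). For every class, any method needs nearly as many instances as (1).

In Sections 5.1–5.3 we assume (1) and write
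$$D=D(\gamma/320),\qquad H=C_0\big(\ell^3D+\ln(J/\delta)\big),$$
where $C_0$ is a large universal constant. Taking $C$ large in terms of $C_0$ ensures that
$$m\ge h^{-2},\qquad2R\le\ell,\qquad\frac{15R^2H}{hm}\le\zeta.\tag{4}$$
In particular, $1/m\le\zeta$ and $\ln(6J/\delta)/(hm)\le\zeta$.

We use the Chernoff bound in the following form. For $Z\in[0,M]$ and $y>0$, each of the inequalities
$$(1-h)\mathbf E[Z]-\frac{My}{hm}\ \le\ \hat{\mathbf E}[Z]\ \le\ (1+h)\mathbf E[Z]+\frac{My}{hm}\tag{5}$$
fails with probability at most $e^{-y}$. This follows from Markov's inequality and the bound $\mathbf E[e^{\pm hZ/M}]\le\exp((\pm h+h^2)\mathbf E[Z]/M)$.

### 5.1 Covering the candidates

Let $\mathcal F\subseteq\{0,\dots,k-1\}^n$ be nonempty and let $g>0$. Call $\mathcal F$ *$g$-separated* if any two distinct members differ by at least $g$ in some coordinate. A *cube* of $\mathcal F$ is a set $I$ of coordinates together with values $l_i$ and $r_i\ge l_i+g$ for $i\in I$, such that every vector in $\prod_{i\in I}\{l_i,r_i\}$ is the restriction of a member of $\mathcal F$. Its dimension is $|I|$.

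The next lemma is the argument of Alon et al. (1997), with both values in each coordinate recorded, as in Simon (1997). We need this form for the lower bound.

**Lemma 5.1.** *If $\mathcal F$ is $g$-separated and all its cubes have dimension at most $d$, then*
$$\log_2|\mathcal F|\le(d+1)\log_2^2(2nk^2).$$

*Proof.* Put $M=2nk^2$. We show by induction that a separated family with at least $M^j$ members has at least $2^j$ cubes. For $j=0$ there is the empty cube.

For $j\ge1$, form $M^j/2$ disjoint pairs of members. Label each pair by a coordinate where it is separated and its two values there. Some label $(i,l,r)$ occurs at least $M^{j-1}$ times. The subfamilies with value $l$ and with value $r$ at $i$ then have at least $2^{j-1}$ cubes each, none involving $i$. A cube of either is a cube of the whole family. A cube of both gives a further cube when $(i,l,r)$ is added. This completes the induction.

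There are at most $(nk^2+1)^d\le M^d$ cubes of dimension at most $d$. Hence $\lfloor\log_2|\mathcal F|/\log_2M\rfloor\le d\log_2M$, which implies the claim. ∎

**Lemma 5.2.** *Fix $2m$ instances, $b\ge0$, $\nu\ge1$ and $s\in[h,1]$. There is a set of at most $\exp(80\ell^3D/s)$ vectors in $\mathbf R^{2m}$ such that, for every $\tau\in\Pi$, some vector $u$ in the set satisfies $\rho_{\tau,b,\nu}\le u\le2^s\rho_{\tau,b,\nu}$ on all these instances.*

*Proof.* We may assume $b>0$ and $\nu=1$. Write $\rho=\rho_{\tau,b,1}\in[b/m,b]$ and define
$$f_\tau(i)=\big\lfloor(3/s)\log_2(m\rho(\theta_i)/b)\big\rfloor.$$
These integers lie in $\{0,\dots,k-1\}$ for some $k\le4\ell/h$. Let $\mathcal F$ be a maximal $2$-separated subfamily of $\{f_\tau\}$. Every $f_\tau$ is within one of some $f\in\mathcal F$ in all coordinates. The vector $u_i=(b/m)2^{(f(i)+2)s/3}$ then has the required property.

Consider a cube of $\mathcal F$, and put $t_i=(b/m)2^{(l_i+1)s/3}>b/m$. If $f_\tau(i)=r_i$, then
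$$\min\{\tau(\theta_i),b,\omega(\theta_i)\}\ge2^{s/3}t_i\ge(1+s/5)t_i.$$
In particular $b$ and $\omega(\theta_i)$ exceed $t_i$. So $f_\tau(i)=l_i$ implies $\tau(\theta_i)<t_i$.

The $t_i$ lie in $(b/m,b)$, which is covered by $\ell$ intervals of the form $[t,2t]$. The signals belonging to any one interval are $(s/5)$-shattered. Thus the cube has dimension at most $\ell\,d(s/5)\le5\ell(D-1)/s$. By (4), $\log_2(4mk^2)\le4\ell$. Lemma 5.1 gives $\log_2|\mathcal F|\le80\ell^3D/s$. ∎

### 5.2 Error probability and runtime of the candidates

At scale $s_q$ the logarithm of the covering number is of order $1/s_q$, and so is the weight $w_q$. The two cancel in the following proof, so every scale contributes the same remainder to the error bound.

**Theorem 5.3.** *With probability at least $1-\delta/2$, every candidate $\rho=\rho_{\tau,b,\nu}$ satisfies, for all $j$,*
$$(1-h)F_j(2^h\rho)\le(1+h)\hat\Psi_j(\rho)+\zeta,\tag{6}$$
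$$(1-h)T(\rho)\le(1+4h)\hat T(\rho)+\zeta b.\tag{7}$$

*Proof.* Draw an independent copy $\mathcal D'$ of $\mathcal D$, with average $\hat{\mathbf E}'$. Enlarge $\mathcal B$ to include the times $\sigma_j$ of both samples. We show that, with probability at least $1-\delta/4$, all the resulting candidates satisfy
$$\hat{\mathbf E}'[\mathbf 1\{2^h\rho<\sigma_j\}]\le(1+h)\hat\Psi_j(\rho)+\frac{7R^2H}{hm},\qquad\hat{\mathbf E}'[\rho]\le(1+4h)\hat T(\rho)+\frac{14R^2Hb}{hm}.\tag{8}$$

This suffices. Suppose that $\mathcal D$ admits a candidate violating (6) or (7), and fix one. Apply the lower bound in (5) to $\mathcal D'$, with $y=1$ and with $M=1$ or $M=4b$. By (4), this candidate violates (8) with conditional probability at least $1-e^{-1}>1/2$. So (6) or (7) fails with probability at most $\delta/2$.

*Random swaps.* Condition on the $2m$ instances, and exchange the $i$-th members of the two samples with probability $1/2$, independently over $i$. This preserves the joint law and the enlarged set $\mathcal B$. For a fixed $v\in[0,M]^{2m}$, put $\Delta(v)=|\hat{\mathbf E}'[v]-\hat{\mathbf E}[v]|$. By Hoeffding's inequality, with probability at least $1-2e^{-y}$,
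$$\Delta(v)\le\sqrt{\frac{2My(\hat{\mathbf E}[v]+\hat{\mathbf E}'[v])}m}\le\frac a3\big(2\hat{\mathbf E}[v]+\Delta(v)\big)+\frac{3My}{2am}$$
for all $a\in(0,1]$. Rearranging gives
$$\Delta(v)\le a\,\hat{\mathbf E}[v]+\frac{3My}{am}.\tag{9}$$

*Chaining.* For each candidate take the vectors of Lemma 5.2 at scales $s_0,\dots,s_R$. Replace each by the coordinatewise minimum of itself and its predecessors. We obtain
$$u_0\ge u_1\ge\dots\ge u_R\ge\rho,\qquad u_q\le2^{s_q}\rho\le(1+s_q)\rho.$$
For fixed $b$ and $\nu$, the tuple $(u_0,\dots,u_q)$ takes at most $\exp(160\ell^3D/s_q)$ values. Apply (9) to the following vectors, for all $j$ and all $q<R$.

| Vector $v$ | $M$ | $a$ | $y$ |
|---|---|---|---|
| $\mathbf 1\{u_0<\sigma_j\}$ | $1$ | $h$ | $H$ |
| $\mathbf 1\{u_{q+1}<\sigma_j\le u_q\}$ | $1$ | $w_q$ | $2H/s_q$ |
| $u_0$ | $8b$ | $h$ | $H$ |
| $u_q-u_{q+1}$ | $4s_qb$ | $w_q$ | $2H/s_q$ |

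For $C_0$ large, the probability that any of these bounds fails is at most
$$2(2mJ+1)(J+1)(R+1)^2\exp(160\ell^3D-H)\le\delta/4.$$
Assume that all of them hold.

*Error probability.* Since $u_R\le2^h\rho$,
$$\mathbf 1\{2^h\rho<\sigma_j\}\le\mathbf 1\{u_0<\sigma_j\}+\sum_{q<R}\mathbf 1\{u_{q+1}<\sigma_j\le u_q\}\le\mathbf 1\{\rho<\sigma_j\}.$$
The $q$-th term of the sum is at most $\mathbf 1\{\rho<\sigma_j\le2^{s_q}\rho\}$. The first two rows of the table therefore give
$$\hat{\mathbf E}'[\mathbf 1\{2^h\rho<\sigma_j\}]\le(1+h)\hat{\mathbf E}[\mathbf 1\{\rho<\sigma_j\}]+\sum_{q<R}w_q\hat{\mathbf E}[\mathbf 1\{\rho<\sigma_j\le2^{s_q}\rho\}]+\frac{(3+6R^2)H}{hm}.$$
This implies the first inequality in (8).

*Runtime.* We have $u_R=u_0-\sum_{q<R}(u_q-u_{q+1})$, with $u_0\le2\rho$ and $u_q-u_{q+1}\le s_q\rho$. The last two rows give
$$\hat{\mathbf E}'[\rho]\le\hat{\mathbf E}[u_R]+\Delta(u_0)+\sum_{q<R}\Delta(u_q-u_{q+1})\le(1+4h)\hat T(\rho)+\frac{(24+48R)Hb}{hm}.$$
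As $R\ge5$, this implies the second inequality in (8). ∎

### 5.3 Time to termination

*Proof of Theorem 4.1(b).* Fix a mixture that is feasible for $\mathrm{OPT}((1-\gamma)\alpha)$ and has finite runtime $T^\star$. Let $Y=\min\{\tau,b,\omega\}$ be its stopping time. We first convert it into a feasible point of (3).

Take $B$ from Lemma 4.3 with $z=3\zeta$, independent of everything else. Since $\zeta\ge1/m$, we have $\mathbf P[B<Y]\le3\zeta\ell=h\alpha_{\min}$. Define
$$\bar t(\theta)=\mathbf E[\min\{Y,B\}\mid\theta],\qquad\bar f_j(\theta)=\mathbf P[\min\{Y,B\}<\sigma_j\mid\theta].$$
Then $0\le\bar t\le\mathbf E[B]$ and $\mathbf E[\bar f_j]\le(1-\gamma+h)\alpha_j$. By (5), each of the following $J+1$ inequalities fails with probability at most $\delta/(6J)$:
$$\hat{\mathbf E}[\bar t]\le(1+h)\mathbf E[\min\{Y,B\}]+\zeta\mathbf E[B],\qquad\hat{\mathbf E}[\bar f_j]\le(1-\gamma+3h)\alpha_j.\tag{10}$$
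Assume (6), (7) and (10).

Let $b'$ be the largest element of $\mathcal B$ not exceeding $\min\{b,B\}$. On $\mathcal D$, the stopping times $\min\{\tau,b',\omega\}$ and $\min\{Y,B\}$ make the same errors, because $\mathcal B$ contains every $\sigma_j(\theta_i)$. Hence $\rho_{\tau,b',1}$ makes no additional errors on $\mathcal D$. Also $\rho_{\tau,b',1}\le\min\{Y,B\}+\zeta B$. The resulting mixture thus has objective at most
$$(1+h)\mathbf E[\min\{Y,B\}]+3\zeta\mathbf E[B]\le(1+h)T^\star.$$

Now draw $\nu=2^V$ independently, with $V$ as in Lemma 4.2. The mixture of the candidates $\rho_{\tau,b',\nu}$ has objective at most $(1+6h)(1+h)T^\star$. Its near-miss loss at tolerance $j$ is at most
$$(1+h)(1-\gamma+3h)\alpha_j\le(1-8h)\alpha_j.$$
It is therefore feasible for (3), and the objective of $\hat\pi$ is at most $(1+h)^2(1+6h)T^\star$.

Let $\tilde\tau=2^h\rho$ with $\rho\sim\hat\pi$. Averaging (6) and (7) over $\hat\pi$ gives
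$$F_j(\tilde\tau)\le\frac{(1+h)(1-8h)+h}{1-h}\,\alpha_j\le(1-5h)\alpha_j,$$
$$T(\tilde\tau)\le\frac{(1+h)^3(1+4h)(1+6h)}{1-h}\,T^\star\le e^{15h}T^\star\le(1+\gamma)T^\star.$$

It remains to show that calibration adds no waiting time. Condition on $\mathcal D$ and apply (5) to the calibration instances. For each $j$, except with probability $\delta/(6J)$, at most $(1-3h)\alpha_jm$ of the scores $Z_{ij}$ are positive. Since $3h\alpha_jm\ge1$, at least $n_j$ scores are then zero. Hence $\kappa=0$ and $\hat\tau=\min\{\tilde\tau,\omega\}$. This stopping time makes the same errors as $\tilde\tau$ and is no slower.

The exceptional events have total probability at most $\delta/2+(2J+1)\delta/(6J)\le\delta$. The method does not depend on the mixture fixed at the start. Letting $T^\star$ decrease to $\mathrm{OPT}((1-\gamma)\alpha)$ completes the proof. ∎

### 5.4 A lower bound for every class

Let $J=1$, and identify an instance with a triple $(X,\sigma,\omega)$, where $X\in\mathcal S$ and $0\le\sigma\le\omega<\infty$. A *method* observes $c$ independent triples. It returns any randomized stopping time that is at most $\omega$ and is based on the signal and on whether the solver has terminated. Its output need not be related to $\Pi$.

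Let $c^\star(\Pi,\alpha,\gamma)$ be the least $c$ for which some method, under every distribution of triples, has coverage $1-\alpha$ as in Theorem 4.1(a) and satisfies (2) with probability at least $1-\gamma$.

**Theorem 5.4.** *There is a universal constant $C_1$ such that, for every $\Pi$, $\alpha\le1/4$ and $\gamma\le1/7200$,*
$$\frac{D_-}{C_1\alpha\gamma^2\ln^3(D_-/\gamma)}\ \le\ c^\star(\Pi,\alpha,\gamma)\ \le\ \frac{C_1D_+}{\alpha\gamma^2}\ln^6\frac{D_+}{\alpha\gamma},$$
*where $D_-=D(7200\gamma)$ and $D_+=D(\gamma/320)$. If $D_-=\infty$, then $c^\star=\infty$. In particular, $c^\star$ is finite for all $\gamma$ if and only if $d(s)$ is finite for all $s$.*

*Proof.* The proof of Theorem 4.1 uses instances only through their triples, so taking $\delta=\gamma$ gives the upper bound. For the lower bound, fix a method that succeeds with $c$ instances.

*Step 1: a bound that does not involve the dimension.* Fix a signal and let $\beta=40\gamma$. Under $\mathbf Q$, let $\sigma=\omega=1$ with probability $2\alpha$, and $\sigma=\omega=0$ otherwise. Under $\mathbf Q'$, replace $2\alpha$ by $2\alpha(1+\beta)$.

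Let $y$ be the probability that the learned stopping time lets an instance with $\omega=1$ finish, and let $\mathcal E=\{y>1/2+2\gamma\}$. Under $\mathbf Q$, mixing the time limits $0$ and $1$ gives $\mathrm{OPT}((1-\gamma)\alpha)\le(1+\gamma)\alpha$. The learned runtime is at least $2\alpha y$, so $\mathbf P[\mathcal E]\le\gamma$. Under $\mathbf Q'$, coverage requires $\mathbf E'[y]\ge1/2+\beta/4$, so $\mathbf P'[\mathcal E]\ge8\gamma$.

The likelihood ratio of one instance is $1+Z$, where $\mathbf E[Z]=0$, $|Z|\le\beta$ and $\mathbf E[Z^2]\le4\alpha\beta^2$. Put $k=\ln(1/\gamma)$. Then $k\beta\le1$, so $\mathbf E[(1+Z)^k]\le\mathbf E[e^{kZ}]\le\exp(4\alpha k^2\beta^2)$. Hölder's inequality gives
$$8\gamma\le\mathbf P'[\mathcal E]\le\gamma^{1-1/k}\exp(4c\alpha k\beta^2)=e\gamma\exp(4c\alpha k\beta^2).$$
Since $8>e^2$,
$$c\ge\frac1{6400\,\alpha\gamma^2\ln(1/\gamma)}.\tag{11}$$

*Step 2: rules with two prescribed values.* Let $7200\gamma\le s\le1$, and suppose that $n\ge1$ signals are $s$-shattered. Choose the unit of time so that all $t_i$ lie in $[1,2]$. For the $2^n$ shattering rules, the vectors with entries $\lfloor\min\{\tau(X_i),4\}/\gamma\rfloor$ are $s/(2\gamma)$-separated. Put $A=\log_2(50n/\gamma^2)$, and suppose for now that $n\ge145A^2$. Lemma 5.1 gives a cube of dimension $d\ge\max\{144,\ n/(2A^2)\}$.

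After relabeling, we have signals $X_1,\dots,X_d$ and times $0\le a_i<b_i\le4$ with $b_i-a_i\ge s/2$. For every $S\subseteq\{1,\dots,d\}$, some $\tau_S=\min\{\tau,4\}$ with $\tau\in\Pi$ satisfies
$$\tau_S(X_i)\in[b_i,b_i+\gamma)\quad(i\in S),\qquad\tau_S(X_i)\in[a_i,a_i+\gamma)\quad(i\notin S).$$

*Step 3: the distributions.* Put
$$\eta=900\gamma\le\frac s8,\qquad\bar p=\frac1{16d}\sum_i(b_i-a_i),\qquad\mu=\frac{2(1-\gamma)\alpha}{1+\bar p}\in[\alpha,2\alpha].$$
For $v\in\{-1,1\}^d$, let $p_i=(b_i-a_i+v_i\eta)/16$, which lies in $[3s/128,\ 5/16]$. Under $\mathbf Q_v$, with probability $1-\mu$ the instance is $(X_1,0,0)$. Otherwise it has signal $X_i$ for a uniform index $i$, termination time $\omega=16$, and
$$\sigma=\begin{cases}a_i&\text{with probability }1/2-p_i,\\ b_i&\text{with probability }p_i,\\ 16&\text{with probability }1/2.\end{cases}$$
Draw $v$ uniformly, and put $L=8+\frac1d\sum_ib_i$. We bound the mean of $T(\hat\tau)+16F(\hat\tau)$ from both sides, where $F=F_1$.

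*Step 4: the cost of not knowing $v$.* We use Assouad's method. Given $\omega=16$ and the index $i$, every stopping point $u\in[0,16]$ satisfies
$$u+16\,\mathbf P[\sigma>u\mid i,\ \omega=16]\ge b_i+8+v_i\eta\,\mathbf 1\{u<b_i\}.$$
This follows by checking the ranges $[0,a_i)$, $[a_i,b_i)$, $[b_i,16)$ and $\{16\}$. Let $y_i$ be the probability that the learned stopping time is below $b_i$ on such an instance. It cannot observe $\sigma$, so
$$T(\hat\tau)+16F(\hat\tau)\ge\mu\Big(L+\frac\eta d\sum_iv_iy_i\Big).$$

If $v$ and $v'$ differ in one coordinate, bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(\mathbf Q_v\,\|\,\mathbf Q_{v'})\le\frac\mu d\Big(\frac\eta8\Big)^2\Big(\frac{128}{3s}+\frac{16}3\Big)\le\frac{\mu\eta^2}{ds}.$$
Suppose that $c\le ds/(72\mu\eta^2)$. By Pinsker's inequality, the two laws of the data are within $1/12$ in total variation. Hence $\mathbf E[v_iy_i]\ge-1/24$ for each $i$, and
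$$\mathbf E[T(\hat\tau)+16F(\hat\tau)]\ge\mu(L-\eta/24).\tag{12}$$

*Step 5: the benchmark.* Let $f(S)=\frac1d\sum_{i\notin S}p_i$. The stopping time $\min\{\tau_S,\omega\}$ satisfies
$$F=\mu\big(\tfrac12+f(S)\big),\qquad T\le4\mu,\qquad T+16F\le\mu\Big(L+\gamma+\frac\eta d\sum_{i\notin S}v_i\Big).$$
For $S_v=\{i\mid v_i=1\}$ we have $0\le f(S_v)\le\bar p$. Also $f(\{1,\dots,d\})=0$ and $f(\emptyset)\ge3\bar p/4$. We can therefore mix $S_v$ with one of these two sets, with weight at least $1/3$ on $S_v$, so that $f$ has mean $\bar p/2$. This mixture has error probability exactly $(1-\gamma)\alpha$.

Write $\bar v=\frac1d\sum_iv_i$. For the three sets, $\frac1d\sum_{i\notin S}v_i$ equals $(\bar v-1)/2$, $0$ and $\bar v$ respectively. Its mean under the mixture is at most $-1/6+|\bar v|$, and $\mathbf E|\bar v|\le d^{-1/2}\le1/12$. Writing $\mathrm{OPT}_v$ for $\mathrm{OPT}((1-\gamma)\alpha)$ under $\mathbf Q_v$, we obtain $\mathrm{OPT}_v\le4\mu$ and
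$$\mathbf E[\mathrm{OPT}_v]+16(1-\gamma)\alpha\le\mu(L+\gamma-\eta/12).$$

We always have $T(\hat\tau)\le16\mu$, so the runtime guarantee gives $\mathbf E[T(\hat\tau)]\le\mathbf E[\mathrm{OPT}_v]+20\gamma\mu$. Coverage gives $\mathbf E[F(\hat\tau)]\le(1-\gamma)\alpha+\gamma\mu$. Together,
$$\mathbf E[T(\hat\tau)+16F(\hat\tau)]\le\mu(L+37\gamma-\eta/12).$$
This contradicts (12), because $\eta/24>37\gamma$. We conclude that, when $n\ge145A^2$,
$$c>\frac{ds}{72\mu\eta^2}\ge\frac{sn}{288\cdot900^2\,A^2\alpha\gamma^2}.\tag{13}$$

*Step 6: combining the bounds.* If $n<145A^2$, then $1+sn\le146A^2$ and we use (11). Otherwise we use both (11) and (13). In either case $c$ is at least a universal constant times $(1+sn)/(A^3\alpha\gamma^2)$.

If $D_-$ is finite, then $n\le D_-/\gamma$, so $A=O(\ln(D_-/\gamma))$. Taking the supremum over $s$ and $n$ gives the claim; if no signal is shattered, (11) already gives it. If $D_-=\infty$, then $n$ can be arbitrarily large, and no finite $c$ suffices. ∎

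## 6 Examples

Theorem 5.4 reduces the sample complexity to a computation of $d(s)$. If $d(s)$ is of order $s^{-p}$ as $s\to0$, then
$$c^\star=\tilde\Theta\big(\alpha^{-1}\gamma^{-\max\{2,\,p+1\}}\big),$$
where the tilde hides logarithms of $1/(\alpha\gamma)$. For $p>1$ this exponent lies strictly between two familiar ones. Uniform estimation of means has exponent $\max\{2,p\}$ (Mendelson, 2002), while a margin bound at the single scale $\gamma$ gives $p+2$.

In each example we adjoin the rule $\tau\equiv\infty$, which increases $d(s)$ by at most one.

**Smooth deadline predictors.** Let the solver state $X(t)\in[0,1]^M$ be read at times $t=0,1,2,\dots$. A function $f$ proposes the deadline $e^{f(X(t))}$ at each reading, and we stop once a proposed deadline has passed:
$$\tau_f(X)=\min_t\max\{t,e^{f(X(t))}\}.$$
Let $f$ range over the unit Hölder ball of smoothness $r$. We have $|\ln\tau_f-\ln\tau_{f'}|\le\|f-f'\|_\infty$, and this ball has sup-norm entropy $O(s^{-M/r})$ at scale $s$ (Kolmogorov and Tikhomirov, 1959). So $d(s)=O(s^{-M/r})$. Constant signals on a grid, with disjoint bumps of height $s$, give the reverse bound. Hence
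$$c^\star=\tilde\Theta\big(\alpha^{-1}\gamma^{-\max\{2,\,1+M/r\}}\big).$$
The parametric exponent holds exactly when $r\ge M$, although the error events have infinite VC dimension for every $r$.

**Kernel runtime models.** Let a feature vector $\phi$ in the unit ball of an infinite-dimensional Hilbert space be available at time zero. Consider the rules $\tau_w=e^{\langle w,\phi\rangle}$ with $\|w\|\le1$. Orthonormal features give $d(s)\ge\lfloor s^{-2}\rfloor$. Conversely, if these rules $s$-shatter $\phi_1,\dots,\phi_n$, averaging over uniform signs $v_i$ gives
$$\frac n2\ln(1+s)\le\mathbf E\Big\|\sum_iv_i\phi_i\Big\|\le\sqrt n.$$
Thus $c^\star=\tilde\Theta(\alpha^{-1}\gamma^{-3})$. The best achievable accuracy is of order $(\alpha c)^{-1/3}$, up to logarithms.

**Threshold rules.** Suppose that for each fixed time $u$, the sets $\{X\mid\tau(X)>u\}$ form a class of VC dimension at most $K$. The thresholds of Clarke and Stellato have $K\le1$, since these sets are nested. In an $s$-shattered configuration, each interval $[t_i,(1+s)t_i)$ contains one of the at most $3/s$ points $t(1+js)$ with $0\le j\le\lceil1/s\rceil$. At most $K$ intervals can contain the same point. Hence $D(\gamma)=O(1+K)$ at all scales, and $\tilde O((1+K)/(\alpha\gamma^2))$ instances suffice.

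## 7 Conclusion

Conformal early stopping can be made nearly optimal in runtime without weakening its coverage guarantee or restricting the distribution of solve times. For every class of rules, the number of solved instances required is governed by the weighted dimension $D$. Imposing several tolerances adds only a logarithmic term in their number.

**Limitations.** The upper and lower bounds differ by logarithmic factors and a constant change of scale. The constants are large, so the runtime guarantee is not informative for a few hundred instances, although coverage holds at every sample size. Problem (3) requires optimization over $\Pi$; we make no claim about its computational cost and report no experiments. The lower bound ranges over all joint laws of the signal and the solver times, and a particular solver or problem family may be easier. Finally, the training and calibration instances must be solved and must follow the deployment distribution.
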